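\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{The grades that admit structure-preserving\\ companion $\ell$-ifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A companion $\ell$-ification reduces every $n\times n$ matrix polynomial of grade $d$ to one of grade $\ell$ by placing scalar multiples of its coefficients and of the identity in fixed block positions. Companion $\ell$-ifications that preserve a symmetric, alternating or palindromic structure have been known only when $d/\ell$ is odd. For each of the twelve classical structures of complex matrix polynomials, we determine all pairs $(\ell,d)$ for which one such template works for every $n$. For nine of the structures, templates exist whenever $\ell$ and $d/\ell$ are even and $d/\ell\geq 8$. For smaller even quotients the answer depends on the structure and involves three sporadic pairs. In particular, among the even grades $d\geq4$, palindromic companion quadratifications exist exactly when $d\neq4$, Hermitian ones exactly when $d\neq4,8$, and complex symmetric ones exactly when $d\neq4,8,12$. The constructions are explicit, shift the minimal indices uniformly, and allow eigenvectors to be read off. They come from replacing the zero corner of a block minimal bases matrix polynomial by a block of low rank. The nonexistence statements hold for each fixed $n\geq37$.
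\end{abstract}

\section{Introduction}\label{sec:intro}

Many matrix polynomials $P(\la)=\sum_{t=0}^dP_t\la^t$ from applications are symmetric, Hermitian, alternating or palindromic. These structures force symmetries of the spectrum, and a reduction to lower degree should keep them \cite{MMMM}. The simplest reductions are the \emph{companion forms}. They are valid for all polynomials, regular or singular, and they involve no sums, products or inverses of coefficients.

For odd $d$, structured companion linearizations are available \cite{AV,DDM11,DPV2}. For even $d$ they do not exist \cite[Theorems 7.20 and 7.21]{DDM14}. This obstruction is a main reason for studying strong $\ell$-ifications, which have grade $\ell$ instead of grade one.

Three earlier works address whether $\ell$-ifications remove the obstruction. Huang, Lin and Su \cite{HLS} found palindromic quadratifications for all even grades, but when $4$ divides $d$ these contain a product of coefficients. Dopico, P\'erez and Van Dooren \cite{DPV} introduced block minimal bases $\ell$-ifications and obtained from them symmetric companion quadratifications for $d\equiv2\pmod4$. De Ter\'an, Hernando and P\'erez \cite{DHP} extended this to all the classical structures and all odd quotients $d/\ell$. They asked whether structured companion forms exist when $d/\ell$ is even \cite[Question (Q2)]{DHP}, and proved that there are none for $(\ell,d)=(2,4)$. To our knowledge, no structured companion form with an even quotient was known.

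The following theorem answers that question. Companion forms are understood in the block sense of \cite[Definition 2.2]{DHP}, recalled in Section~\ref{sec:def}.

\begin{theorem}\label{thm:main}
Let $d>\ell\geq1$, and fix one of the twelve structures of complex matrix polynomials listed below. Call $(\ell,d)$ \emph{admissible} if $d=k\ell$ and either $k$ is an odd integer, or $k$ and $\ell$ are even integers satisfying the condition in the table.
\begin{center}\normalfont\small
\begin{tabular}{l|l}
structure & condition for even $k$ and $\ell$\\ \hline
$T$-palindromic, $*$-palindromic, $*$-anti-palindromic & $k\geq6$, or $(\ell,d)=(2,8)$\\
Hermitian, skew-Hermitian, $*$-even, $*$-odd, $T$-even & $k\geq8$, or $(\ell,d)\in\{(2,12),(4,24)\}$\\
$T$-symmetric & $k\geq8$\\
$T$-skew-symmetric, $T$-odd, $T$-anti-palindromic & never satisfied
\end{tabular}
\end{center}
\begin{enumerate}
\item[\rm(a)] If $(\ell,d)$ is admissible, a single template is a structured companion $\ell$-ification for $n\times n$ polynomials of grade $d$, for every $n$. For the six $T$-structures it can be taken real.
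\item[\rm(b)] If $(\ell,d)$ is not admissible, there is no structured companion $\ell$-ification for any size $n\geq37$. If in addition $d/\ell\notin\{4,6\}$, there is none for any $n\geq2$.
\end{enumerate}
\end{theorem}

The proof has three parts. First, we show that the zero corner in the construction of \cite{DPV} may be replaced by a corner of low rank. A corner of rank one gives all the new companion forms. Second, we prove a partial converse. For even $k$ and $n>k^2$, every structured companion form contains a principal submatrix with at most $k/2$ block rows from which $P(\la)$ is recovered by a formula of the same kind as in \cite{DPV}. Third, we analyze how the $d+1$ coefficients can be placed in that submatrix when $k\leq6$.

Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:corner} introduces matrix polynomials with a low-rank corner, and Section~\ref{sec:construct} uses them to prove part (a). Part (b) is proved in Section~\ref{sec:necessary}. Section~\ref{sec:recovery} deals with eigenvectors, minimal bases and minimal indices.

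\section{Definitions, notation, and auxiliary facts}\label{sec:def}

We write $\FF=\CC(\la)$, and ranks of polynomial matrices are taken over $\FF$. The standard basis vectors are $e_a$, and $E_{ab}=e_ae_b^T$. A \emph{monomial} is a function $c\la^j$ with $c\neq0$ and $j\in\mathbb Z$.

A matrix polynomial $Q$ has \emph{grade} $g$ if $\deg Q\leq g$, and then $\rev_gQ(\la)=\la^gQ(1/\la)$. A polynomial $\cL$ of grade $\ell$ is a \emph{strong $\ell$-ification} of a polynomial $P$ of grade $d$ if $\cL$ is unimodularly equivalent to $P\oplus I$ and $\rev_\ell\cL$ is unimodularly equivalent to $\rev_dP\oplus I$ \cite{DDM14}.

A \emph{minimal basis} of a rational subspace is a polynomial basis with the least sum of degrees. For the left and right null spaces of $P$, these degrees are the \emph{minimal indices} of $P$. We use the following result of Forney \cite{Forney}. Polynomial vectors $R_i$ form a minimal basis if and only if they are independent at every $\la_0\in\CC$ and their leading coefficients are independent. In that case every polynomial vector in their span equals $\sum f_iR_i$ for polynomials $f_i$, and its degree is $\max_i(\deg f_i+\deg R_i)$. In particular, a single vector is a minimal basis exactly when its entries have no common root.

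Let $\star\in\{T,*\}$ act on the coefficients of a matrix polynomial. For $Q$ of grade $g$, set
\[
Q^\sharp(\la)=Q^\star(\la),\qquad Q^\sharp(\la)=Q^\star(-\la),\qquad\text{or}\qquad Q^\sharp(\la)=\la^gQ^\star(1/\la).
\]
We call these the \emph{symmetric}, \emph{alternating} and \emph{palindromic} types. The same formulas apply to rational matrices with an assigned grade, and $(QR)^\sharp=R^\sharp Q^\sharp$ when grades are added. A \emph{structure} is a condition $Q^\sharp=\tau Q$ with $\tau=\pm1$. The sign $\tau=1$ gives the $T$-symmetric, Hermitian, $\star$-even and $\star$-palindromic polynomials. The sign $\tau=-1$ gives the other six structures of Theorem~\ref{thm:main}.

\begin{definition}\label{def:companion}
A matrix polynomial \emph{occupies the position} $(a,b,j)$ if the coefficient of $\la^j$ in its $(a,b)$ entry is nonzero. A \emph{template} is a list $A,M_0,\dots,M_d$ of $k\times k$ matrix polynomials of grade $\ell$, no two of which occupy the same position. It is a \emph{companion $\ell$-ification}, or \emph{companion form}, for size $n$ if
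\begin{equation}\label{eq:template}
\cL_P(\la)=A(\la)\otimes I_n+\sum_{t=0}^dM_t(\la)\otimes P_t
\end{equation}
is a strong $\ell$-ification of every $P\in\CC[\la]^{n\times n}$ of grade $d$. It is \emph{structured} if, in addition, $P^\sharp=\tau P$ implies $\cL_P^\sharp=\tau\cL_P$.
\end{definition}

Thus every block of every coefficient of $\cL_P$ is a scalar multiple of $I_n$ or of a single $P_t$.

Write $\widetilde M_t$ for $M_t$, $(-1)^tM_t$ or $M_{d-t}$ in the symmetric, alternating or palindromic type, respectively. Then
\begin{equation}\label{eq:tilde}
\sum_t\widetilde M_t\otimes P_t^\star=\sum_tM_t\otimes(P^\sharp)_t .
\end{equation}
Hence a template preserves the structure whenever
\begin{equation}\label{eq:relations}
A^\sharp=\tau A\qquad\text{and}\qquad M_t^\sharp=\widetilde M_t\quad(0\leq t\leq d).
\end{equation}

\begin{remark}\label{rem:reductions}
Replacing $A$ by $\mathrm iA$ changes $\cL_P$ into $\mathrm i\cL_{-\mathrm iP}$. So for $\star=*$ the existence problem does not depend on $\tau$. Moreover, $P(\la)$ is Hermitian if and only if $\widehat P(\la)=P(\mathrm i\la)$ is $*$-even. A $*$-even companion form therefore gives the Hermitian companion form $P\mapsto\cL_{\widehat P}(-\mathrm i\la)$.
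\end{remark}

\section{Matrix polynomials with a low-rank corner}\label{sec:corner}

All our constructions belong to the following family.

\begin{definition}\label{def:corner}
Let $1\leq q\leq(k+1)/2$, and let $A=\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right]$ be a $k\times k$ matrix polynomial of grade $\ell$, with $A_{11}$ of size $q\times q$. We say that $A$ has a \emph{low-rank corner} if the following hold.
\begin{enumerate}
\item[(i)] $\rank A=k-1$ and $\rank A_{22}\leq k-2q+1$.
\item[(ii)] $Ax=0$ and $y^TA=0$ for polynomial vectors $x,y$ of degrees $\epsilon,\eta$, with $\epsilon+\eta=(k-1)\ell$.
\item[(iii)] The vectors $\xi,\psi$ formed by the first $q$ entries of $x,y$ are minimal bases, of degrees $\epsilon,\eta$ respectively.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:corner}
Let $A$ have a low-rank corner, and let $M\in\CC[\la]^{qn\times qn}$ have grade $\ell$. Then $\cL=A\otimes I_n+(M\oplus0)$ is a strong $\ell$-ification of
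\[
Q=(\psi^T\otimes I_n)\,M\,(\xi\otimes I_n),
\]
regarded as a polynomial of grade $k\ell$.
\end{theorem}

\begin{proof}
We have $\adj A=\gamma xy^T$ with $0\neq\gamma\in\FF$. Since $x$ and $y$ vanish nowhere, $\gamma$ is a polynomial. Since $\deg\adj A\leq(k-1)\ell$, it is constant. Thus $\rank A(\la_0)=k-1$ for all $\la_0\in\CC$.

Choose unimodular $q\times q$ matrices $V_1,V_2$ with first columns $\xi,\psi$. By the Smith form, there are unimodular $S_1,S_2$ with $S_2^TA_{22}S_1=G\oplus0_{q-1}$, where $G$ has order $k-2q+1$. Replace the first columns of $V_1\oplus S_1$ and $V_2\oplus S_2$ by $x$ and $y$. The resulting matrices $\widehat V_1,\widehat V_2$ are block triangular and unimodular. With blocks of sizes $1$, $q-1$, $k-2q+1$ and $q-1$,
\[
\widehat V_2^TA\widehat V_1=\begin{bmatrix}0&0&0&0\\0&*&*&B_2\\0&*&G&0\\0&B_1&0&0\end{bmatrix}.
\]
This matrix has rank $k-1$ at every point, so $B_1$, $G$ and $B_2$ are unimodular. The first $q$ rows of $\widehat V_i$ are $[V_i\ \ 0]$. Therefore
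\begin{equation}\label{eq:reduced}
(\widehat V_2^T\otimes I_n)\,\cL\,(\widehat V_1\otimes I_n)=
\begin{bmatrix}Q&*&0&0\\ {*}&*&*&B_2\otimes I_n\\0&*&G\otimes I_n&0\\0&B_1\otimes I_n&0&0\end{bmatrix}.
\end{equation}
All the starred blocks can be eliminated by using the last block row and the last block column. Hence $\cL$ is unimodularly equivalent to $Q\oplus I$.

Conditions (i)--(iii) also hold for $\rev_\ell A$, $\rev_\epsilon x$ and $\rev_\eta y$. The same argument then shows that $\rev_\ell\cL$ is unimodularly equivalent to $\rev_{k\ell}Q\oplus I$.
\end{proof}

\subsection{Relation with earlier constructions}

If $k=2q-1$, then $A_{22}=0$, and Theorem~\ref{thm:corner} is a case of \cite[Theorem 4.2]{DPV}, on whose proof ours is modelled. If $k=2q$, the corner may have rank one, and this is the case we need. The $4\times4$ matrices in Section~\ref{sec:even} were suggested by the quadratification of grade $8$ in \cite{HLS}. At $P=0$ it has a null vector with entries $1,\la,\la^2,\la^3$, whose degree is not a multiple of $\ell=2$.

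\section{Constructing structured companion $\ell$-ifications}\label{sec:construct}

In this section $d=k\ell$ and $\epsilon=(k-1)\ell/2$. By Theorem~\ref{thm:corner} and \eqref{eq:relations}, two steps produce a structured companion form for every $n$.

\begin{itemize}
\item[] \textbf{Step 1.} Find $A$ with a low-rank corner such that $A^\sharp=\tau A$ and $\deg x=\epsilon$. Here one can always take $y^T=x^\sharp$.
\item[] \textbf{Step 2.} Find $q\times q$ polynomials $M_t$ of grade $\ell$ with $\xi^\sharp M_t\xi=\la^t$ and $M_t^\sharp=\widetilde M_t$, such that $A_{11},M_0,\dots,M_d$ occupy disjoint sets of positions. Pad the $M_t$ with zeros to size $k\times k$.
\end{itemize}

Our matrices will be real, so they serve for both choices of $\star$. When the entries of $\xi$ are powers of $\la$, define the \emph{weight} of a position $(a,b,j)$, with $a,b\leq q$ and $0\leq j\leq\ell$, to be the exponent of $\la^j\xi_a^\sharp\xi_b$. Here the entries of $\xi$ have grade $\epsilon$.

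\begin{lemma}\label{lem:placing}
Suppose that the entries of $\xi$ are powers of $\la$, and that each $t\in\{0,\dots,d\}$ is the weight of a position not occupied by $A$. Then Step 2 has a real solution.
\end{lemma}

\begin{proof}
For each $t$ choose such a position $(a,b,j)$. Let $N_t=\pm\la^jE_{ab}$, with the sign for which $\xi^\sharp N_t\xi=\la^t$. Define $\widetilde N_t$ in the same way as $\widetilde M_t$, and put
\begin{equation}\label{eq:average}
M_t=\tfrac12\bigl(N_t+\widetilde N_t^{\,\sharp}\bigr).
\end{equation}
Then $M_t^\sharp=\widetilde M_t$. Applying $\sharp$ to the identities $\xi^\sharp N_t\xi=\la^t$ gives $\xi^\sharp\widetilde N_t^{\,\sharp}\xi=\la^t$. So $\xi^\sharp M_t\xi=\la^t$, and $M_t$ occupies only positions of weight $t$. These are not occupied by $A$, because $A^\sharp=\tau A$.
\end{proof}

\subsection{When $d/\ell$ is odd}

This case is known \cite{DHP}, and we include it for completeness. Let $k=2q-1$, and let $K$ be the $(q-1)\times q$ matrix with rows $\la^\ell e_a^T-e_{a+1}^T$. Take
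\[
A=\begin{bmatrix}0&\tau K^\sharp\\K&0\end{bmatrix},\qquad x=\begin{bmatrix}\xi\\0\end{bmatrix},\qquad \xi=(1,\la^\ell,\dots,\la^{(q-1)\ell})^T .
\]
This solves Step 1. Every weight from $0$ to $d$ occurs and $A_{11}=0$, so Lemma~\ref{lem:placing} applies.

\subsection{When $d/\ell$ and $\ell$ are even}\label{sec:even}

Let $k=2q\geq4$, $\ell=2h$, $\mu=\la^h$ and $\tau=1$. Put $\theta=1$ in the symmetric type and $\theta=(-1)^h$ in the alternating type. For these two types define
\[
\Gamma=\left[\begin{array}{cc|cc}0&2\mu&-2\mu^2&0\\2\theta\mu&0&0&-2\theta\\\hline-2\mu^2&0&1&\mu\\0&-2\theta&\theta\mu&\theta\mu^2\end{array}\right],\qquad
\omega=\begin{bmatrix}1\\\mu^3\\\mu^2\\\mu\end{bmatrix}.
\]
For the palindromic type define
\[
\Gamma=\left[\begin{array}{cc|cc}\mu&0&0&-1\\0&0&-\mu^2&0\\\hline0&-1&\mu&\mu^2\\-\mu^2&0&1&\mu\end{array}\right],\qquad
\omega=\begin{bmatrix}1\\\mu^3\\0\\\mu\end{bmatrix}.
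\]
In each case $\Gamma^\sharp=\Gamma$, $\Gamma\omega=0$, and the lower right block has rank one.

Fix $\rho\in\{1,\dots,q-1\}$ and build $A$ as follows. Place $\Gamma$ in the rows and columns $\rho,\rho+1,q+1,q+2$. As the last $q-2$ rows take $\la^\ell e_a^T-e_{a+1}^T$, for $1\leq a<q$ and $a\neq\rho$. Fill the last $q-2$ columns so that $A^\sharp=A$. All other entries are zero.

\begin{lemma}\label{lem:step1}
This matrix solves Step 1 with $\xi=(\la^{\alpha_1},\dots,\la^{\alpha_q})^T$, where $\alpha_1=0$, $\alpha_{\rho+1}-\alpha_\rho=3h$, and $\alpha_{a+1}-\alpha_a=2h$ for $a\neq\rho$.
\end{lemma}

\begin{proof}
We have $\alpha_q=(2q-1)h=\epsilon$ and $\rank A_{22}=1$. The vector
\[
x=(\xi^T,\ \la^{\alpha_\rho}\omega_3,\ \la^{\alpha_\rho}\omega_4,\ 0,\dots,0)^T
\]
has degree $\epsilon$ and satisfies $Ax=0$. It remains to prove that it spans the null space.

Let $Az=0$. The last $q-2$ rows give $z_{a+1}=\mu^2z_a$ for $a<q$, $a\neq\rho$. Eliminating $z_{q+1},z_{q+2}$ from rows $q+1,q+2$ gives $z_{\rho+1}=\mu^3z_\rho$. After subtracting a multiple of $x$, we may therefore assume $z_1=\dots=z_q=0$.

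The block $A_{21}$ is nonsingular. Indeed, its first two rows force the entries $\rho$ and $\rho+1$ of a null vector to vanish, and its other rows propagate these zeros. So $A_{12}=A_{21}^\sharp$ is nonsingular, and the first $q$ equations give $z=0$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $k$ and $\ell$ be even and $\tau=1$. A real structured companion form, valid for every $n$, exists in the following cases.
\begin{enumerate}
\item[\rm(a)] The type is symmetric or alternating, and $k\geq8$.
\item[\rm(b)] The type is palindromic, and $k\geq6$ or $(\ell,d)=(2,8)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:placing}. For $q\geq3$ take $\rho=2$, so that the numbers $\alpha_a/h$ are $0$, $2$ and the odd integers from $5$ to $2q-1$.

\textbf{Part (a).} The positions of the entry $(a,b)$ have weights $\alpha_a+\alpha_b+j$, for $0\leq j\leq2h$. The only nonzero entries of $A_{11}$ are $(2,3)$ and $(3,2)$. Since $q\geq4$, the other entries give the following values of $(\alpha_a+\alpha_b)/h$:
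\[
0,\quad2,\quad4,\quad5,\quad7=0+7,\quad9=2+7,\quad10,\ 12,\ \dots,\ 4q-2 .
\]
Consecutive values differ by at most $2$. So every weight from $0$ to $4qh=d$ is available.

\textbf{Part (b).} Now the weights are $\epsilon+\alpha_b-\alpha_a+j$, and the only nonzero entry of $A_{11}$ is $(\rho,\rho)$. For $q\geq3$ the other entries give the values
\[
0,\quad\pm2,\quad\pm3,\quad\pm5,\ \pm7,\ \dots,\ \pm(2q-1)
\]
of $(\alpha_b-\alpha_a)/h$. Again every weight from $0$ to $d$ is available. For $(\ell,d)=(2,8)$ take $\rho=1$, so that $\xi=(1,\la^3)^T$. The entries $(2,1)$, $(2,2)$ and $(1,2)$ supply the weights $0,1,2$, then $3,4,5$, and then $6,7,8$.
\end{proof}

\begin{example}
Write $D_j=P_j+\la P_{j+1}+\la^2P_{j+2}$. A palindromic companion quadratification for grade $8$ is
\[
\left[\begin{array}{cc|cc}\la I&D_6&0&-I\\D_0&D_3&-\la^2I&0\\\hline0&-I&\la I&\la^2I\\-\la^2I&0&I&\la I\end{array}\right].
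\]
Each coefficient appears exactly once. A symmetric companion quadratification for grade $16$, the first multiple of four that is admissible for this structure, is
\[
\left[\begin{array}{cccc|cccc}
D_0&\frac\la2P_3&0&\frac12D_7&0&0&\la^2I&0\\
\frac\la2P_3&D_4&2\la I&0&-2\la^2I&0&-I&0\\
0&2\la I&D_{10}&\frac\la2P_{13}&0&-2I&0&\la^2I\\
\frac12D_7&0&\frac\la2P_{13}&D_{14}&0&0&0&-I\\\hline
0&-2\la^2I&0&0&I&\la I&0&0\\
0&0&-2I&0&\la I&\la^2I&0&0\\
\la^2I&-I&0&0&0&0&0&0\\
0&0&\la^2I&-I&0&0&0&0
\end{array}\right].
\]
\end{example}

\subsection{Two sporadic forms with $d/\ell=6$}

In the alternating type, \eqref{eq:average} separates even and odd powers of $\la$. This allows $\xi$ to have an entry that is not a monomial.

\begin{theorem}\label{thm:sporadic}
For $(\ell,d)=(2,12)$ and $(\ell,d)=(4,24)$ there is a real $\star$-even companion form valid for every $n$.
\end{theorem}

\begin{proof}
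Take $q=3$, $A=\left[\begin{smallmatrix}C&K^\sharp\\K&vv^\sharp\end{smallmatrix}\right]$ and $x=\left[\begin{smallmatrix}\xi\\x'\end{smallmatrix}\right]$. For $\ell=2$ let $C=2\la^2(E_{12}+E_{21})$, $s=2\la^2$, and
\[
K=\begin{bmatrix}2\la^2&0&0\\-2\la^2&2&0\\\la^2&-1+\la-\la^2&1\end{bmatrix},\quad
v=\begin{bmatrix}1\\\la\\0\end{bmatrix},\quad
\xi=\begin{bmatrix}1\\\la^2+\la^3\\\la^5\end{bmatrix},\quad
x'=\begin{bmatrix}-2\la^2-\la^3\\-\la^2\\0\end{bmatrix}.
\]
For $\ell=4$ let $C=-\la^2E_{22}$, $s=\la^3-\la^6-\la^9$, and
\[
K=\begin{bmatrix}\la^3&-\la^4&-\la^2\\2\la^4&-\la^2&-2\\-\la^2&1&-\la\end{bmatrix},\quad
v=\begin{bmatrix}1\\\la\\\la^2\end{bmatrix},\quad
\xi=\begin{bmatrix}1\\\la^2+\la^5-\la^8\\\la^{10}\end{bmatrix},\quad
x'=\begin{bmatrix}\la^6-\la^3\\\la^5\\\la^4+\la^7\end{bmatrix}.
\]
In both cases $\det K(1)\neq0$, and multiplication gives
\[
K\xi=sv,\qquad v^\sharp x'=-s,\qquad K^\sharp x'=-C\xi .
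\]
Hence $Ax=0$. If $(z,z')$ is any null vector of $A$, then $Kz\in\FF v$, so $z\in\FF\xi$. Moreover, $z$ determines $z'$ through $K^\sharp z'=-Cz$. Thus $\rank A=5$, and Step 1 is solved.

List the positions of the entries $(1,1)$, $(1,2)$, $(1,3)$, $(2,3)$, $(3,3)$ in this order, with $j$ increasing within each entry. If $\ell=2$, omit $(1,2,2)$ and $(2,3,2)$. The list has $d+1$ members, which we number $t=0,\dots,d$.

If $(a,b,j)$ has number $t$, then $\pm\la^t$ is the only term of $\la^j\xi_a^\sharp\xi_b$ whose exponent has the parity of $t$. Let $N_t=\pm\la^jE_{ab}$ with the same sign, and define $M_t$ by \eqref{eq:average}. The terms of the other parity cancel, so $\xi^\sharp M_t\xi=\la^t$. Finally, $M_t$ occupies only $(a,b,j)$ and $(b,a,j)$, and $C$ occupies neither. This solves Step 2.
\end{proof}

The odd case, Theorems~\ref{thm:generic} and~\ref{thm:sporadic}, and Remark~\ref{rem:reductions} together prove Theorem~\ref{thm:main}(a).

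\section{Obstructions to structured companion $\ell$-ifications}\label{sec:necessary}

Throughout this section, $A,M_0,\dots,M_d$ is an arbitrary structured companion form for some fixed size $n\geq2$. We use the notation \eqref{eq:template} for polynomials of other sizes too.

\subsection{Divisibility and parity}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[\rm(a)] There is a constant $c\neq0$ with $\det\cL_P=c^m\det P$ for every $m\times m$ polynomial $P$ of grade $d$ with $m\leq n$. Moreover, $d=k\ell$.
\item[\rm(b)] The relations \eqref{eq:relations} hold.
\item[\rm(c)] The right null space of $A$ has a minimal basis consisting of one vector $x$, of degree $\epsilon=(k-1)\ell/2$. There is a constant $c'\neq0$ with $x^\sharp M_tx=c'\la^t$ for all $t$.
\item[\rm(d)] If $k$ is even, then $\ell$ is even and $(\star,\tau)\neq(T,-1)$.
\end{enumerate}
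\end{lemma}

\begin{proof}
\textbf{Part (a).} For size $n$, regard $\det\cL_P(\la)$ and $\det P(\la)$ as polynomials in $\la$ and the entries of the $P_t$. They have the same zeros. The second is irreducible, because an invertible polynomial change of variables turns it into $\det P_0$. By the Nullstellensatz, $\det\cL_P$ is a nonzero constant times a power of $\det P$. The choice $P=\la I_n$ shows that the exponent is one.

Taking $P=pI_n$ for a generic scalar polynomial $p$ and extracting $n$th roots gives $\det\cL_p=cp$. Taking $P\oplus I_{n-m}$ then gives the formula for size $m$. For $P=I_n$, the determinants of the two reversals are monomials of degrees $nk\ell$ and $nd$. So $k\ell=d$.

\textbf{Part (b).} The choice $P=0$ gives $A^\sharp=\tau A$. By \eqref{eq:tilde}, $\sum_t(M_t^\sharp-\widetilde M_t)\otimes P_t^\star=0$ for every structured $P$. Take $P=R+\tau R^\sharp$ with $R=\la^tE_{12}$, and read the $(2,1)$ entry of the second tensor factor.

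\textbf{Part (c).} Since $\cL_0=A\otimes I_n$, the matrices $A(\la_0)$ for $\la_0\in\CC$, and also $(\rev_\ell A)(0)$, have rank $k-1$. So $\adj A$ vanishes nowhere and has degree exactly $(k-1)\ell$. Let $x$ be a right minimal basis, with grade equal to its degree. Then $x^\sharp$ is a left minimal basis of the same degree. It follows that $\adj A$ is a nonzero constant multiple of $xx^\sharp$, which gives $2\deg x=(k-1)\ell$. Differentiating $\det(A+zM_t)=cz\la^t$ at $z=0$ gives the last claim.

\textbf{Part (d).} The number $(k-1)\ell$ is even by (c). If $(\star,\tau)=(T,-1)$, then $A(0)$ or $A(1)$ is skew-symmetric of rank $k-1$, so $k$ is odd.
\end{proof}

By this lemma and Remark~\ref{rem:reductions}, we may assume from now on that $k$ and $\ell$ are even and that $\tau=1$. Vectors in $\FF^k$ are assigned the grade $\epsilon$.

\subsection{A partial converse to the construction}

In Section~\ref{sec:construct} the matrices $M_t$ were confined to a principal submatrix of order $k/2$. The next theorem recovers enough of this property for an arbitrary companion form. Its proof starts from the principle, used by Klep and Vol\v ci\v c \cite{KV}, that the determinants of a monic pencil at matrix arguments determine its coefficient algebra modulo the radical. We prove the case that we need.

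\begin{theorem}\label{thm:converse}
Let $k$ be even, $\tau=1$ and $n\geq k^2+1$. There is a subspace $U\subset\FF^k$ of codimension $q\leq k/2$, with $x\notin U$, such that the following hold for $Z=U\oplus\FF x$.
\begin{enumerate}
\item[\rm(a)] $z^\sharp M_tu=u^\sharp M_tz=0$ for all $u\in U$, $z\in Z$ and all $t$.
\item[\rm(b)] The form $z^\sharp Az'$ has rank at most $k-2q+1$ on $Z$.
\item[\rm(c)] If $z\in\FF^k$ and $z^\sharp Au=0$ for all $u\in U$, then $z\in Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_0=d/2$ in the palindromic type and $t_0=0$ otherwise. By Lemma~\ref{lem:basic}, $H=A+M_{t_0}$ is invertible over $\FF$ and $H^\sharp=H$. Put $T_t=H^{-1}M_t$ and $\chi_t=\la^{t-t_0}$.

\emph{The algebra generated by the $T_t$.} Let $Y_t\in\CC^{m\times m}$ with $m\leq n$. Applying Lemma~\ref{lem:basic}(a) to $\la^{t_0}I_m+\nu\sum\la^tY_t$ gives, identically in $\nu$,
\[
\det\Bigl(I+\nu\sum_tT_t\otimes Y_t\Bigr)=\det\Bigl(I+\nu\sum_t\chi_tY_t\Bigr).
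\]
So the $m$th powers of the two sums have the same trace. Given indices $t_1,\dots,t_m$, choose $Y_t=\sum_{i:\,t_i=t}E_{i,i+1}$, with subscripts modulo $m$. After division by $m$ we obtain
\begin{equation}\label{eq:traces}
\tr(T_{t_1}\cdots T_{t_m})=\chi_{t_1}\cdots\chi_{t_m}.
\end{equation}
The pairs $(T_{t_1}\cdots T_{t_m},\chi_{t_1}\cdots\chi_{t_m})$ lie in an $\FF$-space of dimension $k^2+1$. The span of those of length at most $m$ grows strictly with $m$ until it becomes stationary. Since $n\geq k^2+1$, the linear relation \eqref{eq:traces} holds for every $m\geq1$.

Let $\mathcal A$ be the $\FF$-span of all nonempty products of the $T_t$. By \eqref{eq:traces}, the trace is multiplicative on $\mathcal A$. Its kernel $\cN$ is therefore an ideal, and it consists exactly of the nilpotent elements of $\mathcal A$. By Wedderburn's theorem that a finite-dimensional nil algebra is nilpotent, some power of $\cN$ is zero.

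Set $T=T_{t_0}=I-H^{-1}A$. All its positive powers have trace one, so its eigenvalues are $1,0,\dots,0$. Also
\[
Tx=x,\qquad T^2-T\in\cN,\qquad T_t-\chi_tT\in\cN .
\]

\emph{An isotropic subspace.} The sesquilinear form $\langle u,v\rangle=u^\sharp Hv$ is nondegenerate, and its orthogonality relation is symmetric. The adjoint of $T_t$ is $H^{-1}\widetilde M_t$. So $\mathcal A$ and $\cN$ are closed under adjoints, and $T$ is self-adjoint.

Let $W$ be maximal among the $\mathcal A$-invariant subspaces with $W\subset W^\perp$. Then $\mathcal A$ acts on $V=W^\perp/W$, which has no nonzero invariant totally isotropic subspace. Suppose that $\cN^jV\neq0$ and $\cN^{j+1}V=0$ for some $j\geq1$. Then $\cN^jV$ is invariant, and it is totally isotropic because $\cN^{2j}V=0$. This contradiction shows that $\cN V=0$.

The matrix $T^k$ is a self-adjoint projector onto $\FF x$. Hence $\langle x,x\rangle\neq0$ and $x\notin W$. Then $T^kW\subset W\cap\FF x=0$. It follows that $x\in W^\perp$ and $(I-T)W=W$.

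On $V$, therefore, $T$ is a projector onto the line spanned by $x$, and $T_t=\chi_tT$. Define
\[
U=\{u\in W^\perp:Tu\in W\}.
\]
Then $W\subset U$, $Z=U\oplus\FF x=W^\perp$, and $T_tU\subset W$. The codimension of $U$ is $q=\dim W+1$. The inclusion $W\subset U$ gives $q-1\leq k-q$, and so $q\leq k/2$ because $k$ is even.

For $u\in U$ and $z\in Z$ we have $z^\sharp M_tu=\langle z,T_tu\rangle=0$. Applying $\sharp$ gives the other half of (a). Finally, $AW=H(I-T)W=HW$, so $z^\sharp AW=0$ if and only if $z\in Z$. This proves (c). It also shows that the $q$-dimensional space $W\oplus\FF x$ lies in the radical of the form in (b). Since $\dim Z=k-q+1$, part (b) follows.
\end{proof}

\begin{remark}\label{rem:two}
For $k=2$, a line $U$ with $x\notin U$ and property (a) exists for every $n\geq2$. Indeed, the quadratic part of the identity $\det\cL_p=cp$ says that every linear combination of the $M_t$ is singular. A linear space of singular $2\times2$ matrices has a common right null vector or a common left null vector. By \eqref{eq:relations}, either case gives $u\neq0$ with $M_tu=0$ and $u^\sharp M_t=0$ for all $t$. Take $U=\FF u$, which does not contain $x$ by Lemma~\ref{lem:basic}(c).
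\end{remark}

\subsection{Counting positions}

Call $\cI\subset\{1,\dots,k\}$ a \emph{base} if the vectors $e_a$, $a\in\cI$, span a complement of $U$. Bases exist and have $q$ elements. Given a base, let $\xi\in Z$ be the vector supported on $\cI$ with $\xi\equiv x$ modulo $U$, and put $X_{ab}=\xi_a^\sharp\xi_b$. Theorem~\ref{thm:converse}(a) and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:key}
\sum_{a,b\in\cI}(M_t)_{ab}X_{ab}=\xi^\sharp M_t\xi=c'\la^t\qquad(0\leq t\leq d).
\end{equation}
This is the equation of Step 2, except that $\xi$ may now be rational.

In the palindromic type, a \emph{slot} is a position $(a,b,j)$ with $a,b\in\cI$. In the other two types, we identify $(a,b,j)$ and $(b,a,j)$ to form one slot, since by \eqref{eq:relations} they are occupied together. A \emph{cell} is the set of $\ell+1$ slots with given $a,b$. By \eqref{eq:key}, every $M_t$ occupies at least one slot. We call $M_t$ \emph{single} if it occupies exactly one.

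\begin{lemma}\label{lem:count}
Let $S$ be the number of slots. If $q=k/2$, then $A$ occupies a slot. Consequently $S\geq d+2$, and at least $2d+3-S$ of the $M_t$ are single.
\end{lemma}

\begin{proof}
Otherwise, after a simultaneous permutation of rows and columns, $A=\left[\begin{smallmatrix}0&B^\sharp\\B&*\end{smallmatrix}\right]$ with $q\times q$ blocks. Since $A$ is singular, so is $B$. Cramer's rule gives a nonzero polynomial null vector of $B$ of degree at most $(q-1)\ell$. Padded with zeros, it is a null vector of $A$ of degree less than $\epsilon$, which is impossible.

So the $M_t$ occupy at most $S-1$ slots. If $r$ of them are single, then $r+2(d+1-r)\leq S-1$.
\end{proof}

\begin{proposition}\label{prop:small}
The case $k=2$ is impossible. If $k=4$ and $n\geq17$, then the type is palindromic and $\ell=2$.
\end{proposition}

\begin{proof}
If $q=1$, there are only $\ell+1<d+1$ slots. With Remark~\ref{rem:two}, this excludes $k=2$. It also shows that $q=2$ when $k=4$. In the non-palindromic types, Lemma~\ref{lem:count} then gives $3\ell+3\geq4\ell+2$, which fails for even $\ell$.

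In the palindromic type, $S=4\ell+4$, so at least $4\ell-1>2(\ell+1)$ of the $M_t$ are single. They lie in at least three cells. By \eqref{eq:key}, three of the four $X_{ab}$ are monomials. So is the fourth, because the matrix $(X_{ab})$ has rank one.

Each $X_{aa}$ is fixed by $\sharp$ with grade $2\epsilon$, so both diagonal entries have exponent $\epsilon$. The left side of \eqref{eq:key} can thus contain at most $3(\ell+1)$ different powers of $\la$ as $t$ varies. Hence $4\ell+1\leq3\ell+3$, and $\ell=2$.
\end{proof}

It remains to treat $k=6$ in the non-palindromic types, with $n\geq37$. Here $q=3$, because $3(\ell+1)<6\ell+1$. There are six cells, and at least $6\ell-3$ of the $M_t$ are single.

Suppose that all the $X_{ab}$ are monomials, and let $\alpha_a$ be the order of $\xi_a$ at $\la=0$. Give the slot $(a,b,j)$ the \emph{weight} $\alpha_a+\alpha_b+j$. Then \eqref{eq:key} implies
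\begin{equation}\label{eq:cover}
\{0,1,\dots,6\ell\}\subset\bigcup_{a,b\in\cI}[\alpha_a+\alpha_b,\ \alpha_a+\alpha_b+\ell].
\end{equation}

\begin{proposition}\label{prop:six}
If $k=6$, $n\geq37$, and the type is not palindromic, then $\ell\in\{2,4\}$.
\end{proposition}

\begin{proof}
Suppose $\ell\geq6$. We first show that all the $X_{ab}$ are monomials. Five cells contain $5\ell+5<d+1$ slots. So for each cell there is an $M_t$ all of whose slots lie in that cell. For a diagonal cell, \eqref{eq:key} then shows that $X_{aa}$ has no zeros in $\CC\setminus\{0\}$.

Since $6\ell-3>4(\ell+1)$, at least two off-diagonal cells contain the slot of a single $M_t$. For such a cell, $\beta X_{ab}+\beta'X_{ba}$ is a monomial for some nonzero constants $\beta,\beta'$. Hence $X_{ab}$ and $X_{ba}$ have the same nonzero poles, with the same orders. Their product $X_{aa}X_{bb}$ has no zeros in $\CC\setminus\{0\}$, so neither of them has such a zero. They also have the same order at $0$. They are therefore proportional, and so both are monomials.

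Now $X_{aa}X_{bb}$ is a monomial and its factors have no zeros in $\CC\setminus\{0\}$, so they are monomials too. The two cells involve all three indices. The identity $X_{bc}=X_{ba}X_{ac}/X_{aa}$ deals with the remaining cell.

Thus \eqref{eq:cover} holds. Label the indices so that $\alpha_1\leq\alpha_2\leq\alpha_3$. Five intervals do not suffice in \eqref{eq:cover}, so all six meet $[0,6\ell]$. There can then be no missing integer immediately after the first interval or immediately before the last. This gives $\alpha_2-\alpha_1\leq\ell+1$ and $\alpha_3-\alpha_2\leq\ell+1$. The union contains at most $2(\alpha_3-\alpha_1)+\ell+1\leq5\ell+5$ integers, a contradiction.
\end{proof}

\subsection{The $T$-symmetric structure with $d/\ell=6$}

The last step is to show that the forms of Theorem~\ref{thm:sporadic} have no $T$-symmetric analogues.

\begin{proposition}\label{prop:symmetric}
There is no $T$-symmetric companion form with $k=6$ and $n\geq37$.
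\end{proposition}

\begin{proof}
By Proposition~\ref{prop:six}, $\ell\in\{2,4\}$. Here $X_{ab}=\xi_a\xi_b$.

\smallskip
\textbf{(1) For every base, the three entries $\xi_a$ are monomials.}
Write $\cI=\{1,2,3\}$. No $\xi_a$ is zero, since three cells have too few slots for \eqref{eq:key}. Let $\nu_a$ be the order of $\xi_a$ at a point $\la_0\neq0$, and suppose that these orders are not all zero.

A cell containing the slot of a single $M_t$ satisfies $\nu_a+\nu_b=0$. There are at least three such cells, because $6\ell-3>2(\ell+1)$. This forces $\nu_1=\nu_2=0\neq\nu_3$ up to relabelling. So exactly three cells qualify, and $6\ell-3\leq3\ell+3$. Thus $\ell=2$, and nine single matrices fill these three cells.

The other four $M_t$ and $A$ share the nine slots of the cells $(1,3)$, $(2,3)$ and $(3,3)$. Each of these $M_t$ must occupy exactly two slots, and $A$ exactly one. So one of these $M_t$ meets the cell $(3,3)$. For it, \eqref{eq:key} reads
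\[
f_{33}\xi_3^2+2(f_{13}\xi_1+f_{23}\xi_2)\xi_3=c'\la^t,
\]
where the polynomials $f_{ab}$ have two terms in total and $f_{33}\neq0$. If $\nu_3>0$, the left side vanishes at $\la_0$. If $\nu_3<0$ and $f_{33}$ is a monomial, the left side has a pole there. In the remaining case $f_{13}=f_{23}=0$, and the binomial $f_{33}$ must have a multiple root at $\la_0\neq0$. All three cases are impossible.

\smallskip
\textbf{(2) A description of $U$.}
The ordered exponents of every base satisfy
\begin{equation}\label{eq:ranges}
\alpha_1\leq0<\alpha_2<\epsilon\leq\alpha_3 .
\end{equation}
The outer inequalities hold because $0$ and $6\ell$ are covered in \eqref{eq:cover}. If $\alpha_2\leq0$ or $\alpha_2\geq\epsilon$, three of the intervals would have to cover $5\ell>3(\ell+1)$ integers.

Fix a base $\cI$, let $c\notin\cI$, and write $e_c\equiv\sum_{a\in\cI}\pi_ae_a$ modulo $U$. If $\pi_a\neq0$, replacing $a$ by $c$ gives another base. Its entries are $\xi_a/\pi_a$ at $c$, and $\xi_b-\pi_b\xi_a/\pi_a$ at each $b\neq a$. By (1), every nonzero $\pi_a$ is a monomial. Also by (1), if $\pi_a\pi_b\neq0$, then $\xi_a/\pi_a$ and $\xi_b/\pi_b$ have the same exponent.

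In particular, an exchange leaves the exponents of the two retained indices unchanged. So the exponent of $\xi_a/\pi_a$ lies in the same one of the three ranges in \eqref{eq:ranges} as $\alpha_a$. Since the ranges are disjoint, at most one $\pi_a$ is nonzero.

The indices $c$ with $e_c\notin U$ therefore fall into three classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$, one for each range. A base is any choice of one index from each class, and the monomial $\xi_c$ does not depend on the other two indices. After a constant diagonal congruence of the template, $\xi_c=\la^{\alpha_c}$. Put
\[
\phi_i(z)=\sum_{c\in\mathcal C_i}\la^{-\alpha_c}z_c .
\]
Then
\begin{equation}\label{eq:phi}
U=\{\phi_1=\phi_2=\phi_3=0\},\qquad Z=\{\phi_1=\phi_2=\phi_3\},\qquad\phi_i(x)=1 .
\end{equation}
Since $x$ is a polynomial vector of degree $\epsilon$, each class contains an exponent in $[0,\epsilon]$. So the exponent $0$ occurs in $\mathcal C_1$ and the exponent $\epsilon$ occurs in $\mathcal C_3$.

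\smallskip
\textbf{(3) The possible exponents.}
Consider a base $\{1,2,3\}$ with exponents $(0,\alpha,\epsilon)$. Covering $\ell+1$ and $5\ell-1$ in \eqref{eq:cover} requires $\alpha\leq\ell+1$ and $\epsilon-\alpha\leq\ell+1$. Hence $\alpha=5$ if $\ell=4$, and $\alpha\in\{2,3\}$ if $\ell=2$.

Suppose that $c\in\mathcal C_3$ has exponent $\epsilon+m$ with $m\geq1$. Then $u=e_3-\la^me_c\in U$. The equation $u^TM_tu=0$ shows that $\la^m$ divides $(M_t)_{33}$ for every $t$.

If $\ell=4$, or if $\ell=\alpha=2$, the only slot of weight $2\epsilon$ is $(3,3,0)$. It must be occupied by $M_{2\epsilon}$, a contradiction. If $\ell=2$ and $\alpha=3$, the only slot of weight $11$ is $(3,3,1)$, so $m=1$. A second exponent in $\mathcal C_3$ must therefore equal $6$. It requires $\ell=2$ and that all exponents in $\mathcal C_2$ equal $3$.

Replacing $A,M_t,x$ by $\rev_\ell A,\rev_\ell M_{d-t},\rev_\epsilon x$, and $\la$ by $1/\la$ in $U$, preserves all our hypotheses. It changes each $\alpha_c$ into $\epsilon-\alpha_c$, which gives the corresponding restriction on $\mathcal C_1$. Up to this reversal, the set of all exponents is
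\[
\{0,5,10\}\ \text{ if }\ell=4;\qquad\{0,3,5\},\ \{0,2,3,5\}\text{ or }\{0,3,5,6\}\ \text{ if }\ell=2 .
\]

If a weight $t\in[0,d]$ belongs to only one slot, then $M_t$ occupies that slot. In that case $\xi^TA\xi$ has no term in $\la^t$. Listing the weights gives the following restrictions.
\begin{equation}\label{eq:table}
\begin{array}{c|l}
\text{exponents of the base}&\text{powers }\la^t\text{ that can occur in }\xi^TA\xi\\\hline
(0,5,10)&10\leq t\leq14\\
(0,3,5)&5\leq t\leq10\\
(0,2,5)&2\leq t\leq7\\
(0,3,6)&t\in\{6,7,8,13,14\}
\end{array}
\end{equation}
We also have, by Theorem~\ref{thm:converse}(b),
\begin{equation}\label{eq:rankone}
(u^TAz)^2=(u^TAu)(z^TAz)\qquad(u,z\in Z).
\end{equation}

\smallskip
\textbf{(4) The cases with three exponents.}
By \eqref{eq:phi}, $U$ is spanned by constant vectors. Let $u\in U$ be constant. By \eqref{eq:table}, $\la^{2\ell+1}$ divides $\xi^TA\xi$. By \eqref{eq:rankone}, $\la^{\ell+1}$ divides $u^TA\xi$.

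Now $\xi\equiv e_1$ modulo $\la^{\ell+1}$, and $\deg(u^TAe_1)\leq\ell$. Hence $u^TAe_1=0$. Theorem~\ref{thm:converse}(c) gives $e_1\in Z$. This contradicts $\phi_1(e_1)=1$ and $\phi_2(e_1)=0$.

\smallskip
\textbf{(5) The cases with four exponents.}
Here $\ell=2$. Let $\zeta_\alpha$ be the sum of the rows $e_c^T$ with $\alpha_c=\alpha$. By \eqref{eq:phi}, the rows annihilating $Z$ have the basis
\[
\begin{aligned}
R_1&=\la^3\zeta_0-\la\zeta_2-\zeta_3,&\quad R_2&=\la^3\zeta_2+\la^2\zeta_3-\zeta_5&&\quad\text{for }\{0,2,3,5\},\\
R_1&=\la^3\zeta_0-\zeta_3,&R_2&=\la^3\zeta_3-\la\zeta_5-\zeta_6&&\quad\text{for }\{0,3,5,6\}.
\end{aligned}
\]
Both are minimal bases, by Forney's criterion.

Suppose that $0\neq u\in U$ and $u^TAu=0$. Then $u^TA$ annihilates $Z$ by \eqref{eq:rankone}, and it is nonzero because $x\notin U$. Such a $u$ cannot be constant, since $R_1$ and $R_2$ have degree three.

The constant vectors annihilated by the four rows $\zeta_\alpha$ form a complex plane contained in $U$. The Gram matrix of $A$ on this plane has rank one and degree at most two. Write it as $gvv^T$, where $g$ is a polynomial and the entries of the polynomial vector $v$ are coprime. The plane has no nonzero isotropic vector, so $v$ is not constant. Thus $\deg v=1$ and $g$ is constant. We can therefore choose a basis $u_1,u_2$ of the plane with Gram matrix $\left[\begin{smallmatrix}1&\la\\\la&\la^2\end{smallmatrix}\right]$.

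The vector $\la u_1-u_2$ is isotropic. Hence
\[
(\la u_1-u_2)^TA=\kappa_1R_1+\kappa_2R_2
\]
for constants $\kappa_1,\kappa_2$ that are not both zero. The coefficient of $\la^2$ in $u_1^TA$ is then $\kappa_1\zeta_0+\kappa_2\zeta_2$ in the first case and $\kappa_1\zeta_0+\kappa_2\zeta_3$ in the second. For each base, the polynomial $s=u_1^TA\xi$ satisfies $s^2=\xi^TA\xi$.

In both cases there is a base with exponents $(0,3,5)$. For it, the coefficient of $\la^2$ in $s$ is $\kappa_1$, while $\la^3$ divides $s$ by \eqref{eq:table}. So $\kappa_1=0$ and $\kappa_2\neq0$.

In the first case, take a base with exponents $(0,2,5)$. The coefficient of $\la^4$ in $s$ is $\kappa_2$. But $\deg s\leq3$ by \eqref{eq:table}, a contradiction.

In the second case, take a base with exponents $(0,3,6)$. By \eqref{eq:table},
\[
s=\la^3(b_0+b_1\la+b_2\la^2+b_3\la^3+b_4\la^4),
\]
and here $b_2=\kappa_2\neq0$. The coefficients of $\la^{12},\la^{11},\la^{10},\la^9$ in $s^2$ vanish:
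\[
2b_2b_4+b_3^2=0,\quad b_1b_4+b_2b_3=0,\quad2b_0b_4+2b_1b_3+b_2^2=0,\quad b_0b_3+b_1b_2=0 .
\]
If $b_4=0$, the first and third equations give $b_3=b_2=0$. Otherwise normalize $b_4=1$ and write $b_3=2\beta$. The first three equations give $b_2=-2\beta^2$, $b_1=4\beta^3$ and $b_0=-10\beta^4$. The last becomes $-28\beta^5=0$. So $b_2=0$ in either case, which is the final contradiction.
\end{proof}

Lemma~\ref{lem:basic} and Propositions~\ref{prop:small}, \ref{prop:six} and~\ref{prop:symmetric} exclude every pair that is not admissible. This proves Theorem~\ref{thm:main}(b).

\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:recovery}

The recovery rules proved in \cite[Section 6]{DPV} for a zero corner extend to a low-rank corner.

\begin{theorem}\label{thm:recovery}
Let $\cL$ and $Q$ be as in Theorem~\ref{thm:corner}. There is $F\in\CC[\la]^{kn\times n}$, whose first $qn$ rows are $\xi\otimes I_n$, with the following properties.
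\begin{enumerate}
\item[\rm(a)] For every $\la_0\in\CC$, $F(\la_0)$ maps $\ker Q(\la_0)$ bijectively onto $\ker\cL(\la_0)$.
\item[\rm(b)] Multiplication by $F$ is a bijection from the right minimal bases of $Q$ onto those of $\cL$. It increases every minimal index by $\epsilon$.
\end{enumerate}
The corresponding statements hold on the left, with $\psi$ and $\eta$.
\end{theorem}

\begin{proof}
The null vectors of the matrix in \eqref{eq:reduced} are the block vectors $(g,0,0,Yg)$ with $Qg=0$. Here $Y$ is determined by the second block row, and it is polynomial because $B_2$ is unimodular. This description holds over $\FF$, over $\CC[\la]$, and at every $\la_0$. Multiplication by $\widehat V_1\otimes I_n$ defines $F$ and proves (a).

Let $z=Fg\neq0$ be a polynomial null vector of $\cL$. Its leading coefficient is a nonzero null vector of $(\rev_\ell\cL)(0)$. By (a) applied to the reversal, its first $qn$ entries are not all zero. Hence
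\[
\deg z=\deg\bigl((\xi\otimes I_n)g\bigr)=\epsilon+\deg g .
\]
So $F$ gives a bijection between polynomial bases that adds $\epsilon$ to each degree. This proves (b). The statements on the left follow by transposition.
\end{proof}

In every form of Section~\ref{sec:construct}, $\xi_1=1$ and $\xi_q$ is a monomial of degree $\epsilon$. Right minimal bases, and right eigenvectors for finite eigenvalues, are therefore read from the first block. Right eigenvectors at infinity are read from the $q$th block. All left and right minimal indices are shifted by $(d-\ell)/2$.

\begin{remark}
For a strong block minimal bases $\ell$-ification of an $n\times n$ polynomial, $n$ times the shift is a multiple of $\ell$ \cite[Section 5.1 and Theorem 6.2]{DPV}. If $k$ is even and $n$ is odd, the shift $(k-1)\ell/2$ fails this condition. This explains why that family does not supply the forms of Theorems~\ref{thm:generic} and~\ref{thm:sporadic}.
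\end{remark}

\section{Conclusions}

We have determined, for the twelve classical structures over $\CC$, all the grades that admit a structured block companion $\ell$-ification independent of the matrix size. For nine of the structures, the quartic obstruction of \cite{DHP} is one of at most three exceptions among the even grades. Every other even grade $d\geq4$ has a structured companion quadratification, with simple recovery of eigenvectors and minimal indices.

The same classification holds for each fixed size $n\geq37$. We have not decided whether additional templates, valid only for small sizes, exist when $d/\ell\in\{4,6\}$ and $n\leq36$. Nor have we classified the more general entrywise templates of \cite[Definition 5.1]{DDM14}.

\end{document}
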